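# Directional Multiple-Output Regression Quantile Regions: Identification, Finite Representation and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the regions cut out by directional regression quantiles of $m$ responses on $p\ge2$ regressors, intercept included. Paindaveine and Šiman (2011) showed that, for samples in general position, projection quantiles and the quantiles of Hallin, Paindaveine and Šiman (2010) give the same region once both are restricted to hyperplanes through $m+p-1$ observations. They conjectured that this restriction does not alter the projection region. We prove the conjecture at every order, with ties and weights allowed, provided that the data do not lie in one hyperplane. For every integrable distribution not concentrated on a hyperplane, we also show that a whole class of convex normalizations of the response coefficients, including the two above, produces one and the same collection of quantile halfspaces. We then determine the worst-case size of the resulting finite representation. For fixed $m\ge2$, $p\ge2$ and order $\tau\in(0,1/2)$, the largest number of facets of a full-dimensional region based on $n$ observations is of exact order $n^{m+p-2}$. For fixed $m\ge2$ and rational $\tau\in(0,1/2)$, with $p$ part of the input, membership in the region is coNP-complete.

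*Key words:* Multiple-output regression, Quantile regression, Projection quantile, Halfspace depth, Computational complexity

*2020 MSC:* 62H05, 62J05, 52B05, 68Q17

## 1. Introduction.

### 1.1. Directional regression quantiles.

The regression quantiles of Koenker and Bassett [9] are defined for a scalar response. One way to handle an $m$-variate response $Y$ is to fit a quantile hyperplane of order $\tau$ in each direction $u$ of the unit sphere $\mathcal S^{m-1}$, and to intersect the upper halfspaces so obtained. With $p$ regressors, the first of which is constant, this yields a convex region in $\mathbb R^d$, where $d:=m+p-1$.

Two versions of this construction are in use. *Projection* quantiles [10, 13] regress $u'Y$ on the regressors. The quantiles of Hallin, Paindaveine and Šiman [5], called HPŠ quantiles below, also regress on the components of $Y$ orthogonal to $u$. For $p=1$, both lead to halfspace depth regions. We are concerned with the regression case $p\ge2$, where that description is lost.

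### 1.2. Earlier results and a conjecture.

Paindaveine and Šiman [13], hereafter PŠ11, compared the two constructions. Their Theorem 4.3 states that the population regions agree for integrable distributions having a density with connected support. Their Theorem 4.4 states that, for $n\ge m+p$ observations in general position,

$$R^{(n)\rm prac}_{\rm HPŠ}(\tau)=R^{(n)\rm crit}_{\rm proj}(\tau),\qquad \tau\in(0,1).\tag{1.1}$$

Each side of (1.1) intersects only those quantile halfspaces whose boundary contains $d$ observations. The algorithms in [2, 14, 15] compute such restricted regions, and a weighted version of the HPŠ regions is used in [4].

The region $R^{(n)}_{\rm proj}(\tau)$ that projection quantiles actually define is, for $m\ge2$, an intersection of infinitely many halfspaces, and it does not appear in (1.1). PŠ11 conjectured (Section 4.2.1) that it equals $R^{(n)\rm crit}_{\rm proj}(\tau)$. We know of no later proof. The full HPŠ region is identified there with the left-hand side of (1.1) only when all HPŠ quantiles of order $\tau$ are unique. PŠ11 also left aside other normalizations of the response coefficients, and regarded the nested version of the regions as practically out of computational reach.

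### 1.3. Our contribution.

We strengthen (1.1) in three ways.

(i) For any integrable distribution not concentrated on a hyperplane, all *admissible* normalizations (Definition 2.1) give the same quantile halfspaces (Theorem 3.1). If the support is finite, the halfspaces whose boundary is spanned by support points determine the whole region (Theorem 3.2). This proves the conjecture, and requires neither general position nor uniqueness.

(ii) A full-dimensional sample region has at most $\frac2d\binom n{d-1}$ facets. For every $m\ge2$, $p\ge2$ and $\tau\in(0,1/2)$, this order in $n$ is attained by samples in general position (Theorem 4.1).

(iii) For fixed $d$, the regions of all orders and their nested versions can be computed exactly in polynomial time (Proposition 5.1). When $p$ is part of the input, membership is decidable in polynomial time for $m=1$, but is coNP-complete for every fixed $m\ge2$ and rational $\tau\in(0,1/2)$ (Theorem 5.1).

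The lower bounds in (ii) and (iii) are worst-case statements. Both rest on a transfer principle (Proposition 4.1): suitably placed leverage points make a mere circle of response directions reproduce a whole grid of directions in $\mathbb R^d$.

Several ingredients come from earlier work. The leverage points follow the zigzag pattern with which Rörig, Witte and Ziegler [16] obtained large planar sections of zonotopes. Their result involves no intercept or quantile order, and does not say which halfspaces of a quantile region are redundant. The upper bound in (ii) is the counting argument used for depth regions by Liu, Mosler and Mozharovskyi [11]. Our auxiliary depth configuration places points on parallel lines, as in the three-dimensional example of Agarwal, Sharir and Welzl [1], and we count facets by the hiding-set argument of Kaibel and Weltge [7]. Halfspace depth is hard to compute in unbounded dimension by Johnson and Preparata [6]. One-parameter linear programs are known to have exponentially long solution paths [12], and simplex paths can encode NP-hard problems [3].

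Section 2 sets up the notation. Section 3 contains the identification results, Section 4 deals with the size of the regions, and Section 5 with their computation. Proofs are given in the Appendix.

## 2. Directional quantiles and their regions.

Let $m\ge1$ and $p\ge2$. Write $X=(1,W')'$ for the regressors and $Z=(Y',W')'\in\mathbb R^d$ for the data vector, with the responses listed first. Let $\mathrm P$ be the distribution of $Z$, and $e_1,\dots,e_d$ the canonical basis of $\mathbb R^d$.

For $\theta=(c,\alpha)\in\mathbb R^d\times\mathbb R$, let $b(\theta)$ collect the first $m$ coordinates of $c$, and put

$$r_\theta(z):=c'z-\alpha,\qquad H_\theta:=\{z:r_\theta(z)\ge0\},\qquad \Psi_\tau(\theta):=\mathrm E[\rho_\tau(r_\theta(Z))],$$

where $\rho_\tau(t):=t(\tau-\mathbb I_{[t<0]})$ and $\tau\in(0,1)$. Thus $r_\theta(Z)=b'Y-a'X$, with $b=b(\theta)$ and $a=(\alpha,-c_{m+1},\dots,-c_d)'$.

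**Assumption (B).** *The distribution $\mathrm P$ has finite first-order moments and is not concentrated on a hyperplane.*

For a sample, $\mathrm P$ is the empirical distribution and we add a superscript $(n)$. Assumption (B) then only says that the observations span $\mathbb R^d$ affinely.

**Definition 2.1.** *A family $\mathcal C=\{C_u:u\in\mathcal S^{m-1}\}$ is* admissible *if each $C_u$ is a non-empty closed convex subset of $\{b\in\mathbb R^m:b'u>0\}$, and $u\mapsto\operatorname{dist}(b,C_u)$ is continuous for every $b\in\mathbb R^m$. A $\mathcal C$-type $(\tau u)$-quantile is any minimizer $\theta$ of $\Psi_\tau$ subject to $b(\theta)\in C_u$. We write $\mathcal Q_{\mathcal C}(\tau)$ for the collection of the halfspaces $H_\theta$ associated with all these minimizers and all $u$, and $R_{\mathcal C}(\tau)$ for their intersection.*

Projection quantiles correspond to $C_u=\{u\}$, and HPŠ quantiles to $C_u=\{b:b'u=1\}$; see Section 2 of PŠ11. Both families are admissible. So are, for instance, the intermediate families $\{b:b'u=1,\ \|b-u\|\le\lambda\}$ with $\lambda>0$, and the balls $\{b:\|b-u\|\le1/2\}$.

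The function $\Psi_\tau$ is convex and positively homogeneous. Under Assumption (B) it is finite and vanishes only at the origin, so that

$$\kappa\|\theta\|\le\Psi_\tau(\theta)\le\kappa'\|\theta\|\tag{2.1}$$

for some $\kappa,\kappa'>0$. The profile

$$h(b):=\min\{\Psi_\tau(\theta):b(\theta)=b\}$$

is therefore well defined, convex and positively homogeneous, hence subadditive, and $\kappa\|b\|\le h(b)\le\kappa'\|b\|$.

Call $\theta\ne0$ *optimal* if $\Psi_\tau(\theta)=h(b(\theta))$. Since $h(0)=0$, an optimal $\theta$ has $b(\theta)\neq0$. By homogeneity,

$$\mathcal Q_{\rm proj}(\tau)=\{H_\theta:\theta\text{ is optimal}\}.\tag{2.2}$$

For a sample $\mathcal Z=(Z_1,\dots,Z_n)$, optimality with respect to $\alpha$ gives the usual inequalities

$$\#\{i:c'Z_i<\alpha\}\le n\tau\le\#\{i:c'Z_i\le\alpha\}.\tag{2.3}$$

Let $\operatorname{dep}(z,S):=\min_{c\ne0}\#\{x\in S:c'x\le c'z\}$ be the halfspace depth of $z$ in a finite list $S$, with points counted according to multiplicity. If $c'z<\alpha$ for an optimal $(c,\alpha)$, then (2.3) yields $\operatorname{dep}(z,\mathcal Z)\le n\tau$. Hence

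$$\operatorname{dep}(z,\mathcal Z)>n\tau\quad\Longrightarrow\quad z\in R^{(n)}_{\rm proj}(\tau).\tag{2.4}$$

## 3. Identification of quantile regions.

### 3.1. General distributions.

Our first result shows that an admissible normalization only affects the way in which quantile halfspaces are indexed by directions.

**Theorem 3.1.** *Let Assumption (B) hold. Then, for every $\tau\in(0,1)$ and every admissible family $\mathcal C$, we have $\mathcal Q_{\mathcal C}(\tau)=\mathcal Q_{\rm proj}(\tau)$. In particular, $R_{\mathcal C}(\tau)=R_{\rm proj}(\tau)=R_{\rm HPŠ}(\tau)$.*

From now on we simply write $\mathcal Q(\tau)$ and $R(\tau)$.

For HPŠ quantiles, the change of direction is explicit. Let $\theta$ be optimal, let $\lambda$ be a subgradient of $h$ at $b=b(\theta)$, and put $u=\lambda/\|\lambda\|$. Then $\lambda'b=h(b)>0$ and $h(\tilde b)\ge\lambda'\tilde b$ for all $\tilde b$, so $\theta/(b'u)$ is an HPŠ $(\tau u)$-quantile. This is the nonsmooth form of the Lagrange multiplier argument behind Theorem 4.3 of PŠ11. For general $\mathcal C$, we use a fixed point argument instead.

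The continuity requirement cannot be omitted. If $m\ge2$ and $C_u$ consists of a signed coordinate vector closest to $u$, only $2m$ values of $b$ ever occur.

### 3.2. The sample case.

Suppose that $\mathrm P=\sum_{i=1}^n\omega_i\delta_{Z_i}$ with positive weights $\omega_i$. Let $\mathcal H$ be the collection of closed halfspaces whose boundary contains $d$ affinely independent points $Z_i$. It has at most $2\binom nd$ members.

**Theorem 3.2.** *Let $\mathrm P$ have finite support and satisfy Assumption (B), and let $\tau\in(0,1)$. Then every optimal $\theta$ is a finite sum of optimal vectors $\theta_j$ with $H_{\theta_j}\in\mathcal H$. Consequently,*

$$R(\tau)=\bigcap\{H:H\in\mathcal Q(\tau)\cap\mathcal H\}.\tag{3.1}$$

For $n\ge d+1$ points in general position, $\mathcal H$ consists of the halfspaces with exactly $d$ observations on their boundary. The two sides of (1.1) are then the intersections of $\mathcal Q_{\rm HPŠ}(\tau)\cap\mathcal H$ and of $\mathcal Q_{\rm proj}(\tau)\cap\mathcal H$. Theorems 3.1 and 3.2 thus give the conjectured identity, and more.

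**Corollary 3.1.** *For $n\ge m+p$ observations in general position and every $\tau\in(0,1)$,*

$$R^{(n)}_{\rm proj}(\tau)=R^{(n)\rm crit}_{\rm proj}(\tau)=R^{(n)\rm prac}_{\rm HPŠ}(\tau)=R^{(n)}_{\rm HPŠ}(\tau).$$

## 4. Size of quantile regions.

### 4.1. The number of facets.

We now ask how many halfspaces are really needed in (3.1). For $m=1$ and unique quantiles, two suffice, whatever $n$ and $p$ may be. For $m=2$, the directions range over a circle only, and one might hope for a bound whose exponent does not involve $p$. No such bound exists.

**Theorem 4.1.** *(i) Under the assumptions of Theorem 3.2, if $\mathrm P$ has at most $n$ support points and $R(\tau)$ has a non-empty interior, then $R(\tau)$ has at most $\frac2d\binom n{d-1}$ facets.*

*(ii) Let $m\ge2$, $p\ge2$ and $\tau\in(0,1/2)$. Let $q\ge3$ be odd and*

$$n\ge\frac{2d(d+1)^2q}{\min(\tau,1-2\tau)}.$$

*Then there is a non-empty open set of samples of size $n$ for which $R^{(n)}(\tau)$ has a non-empty interior and at least $q^{d-1}$ facets.*

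For fixed $m$, $p$ and $\tau$ as in (ii), the maximal number of facets is therefore of exact order $n^{m+p-2}$. Since the set in (ii) is open, it contains samples in general position.

### 4.2. From halfspace depth to regression quantiles.

The following result embeds a depth problem in $\mathbb R^d$ into a regression problem with as few as two responses. A single $\mathcal S^{m-1}$ then has to account for $L^{d-1}$ prescribed directions, while the sample size grows only linearly in $L$.

**Proposition 4.1.** *Let $m\ge2$, $p\ge2$ and $\tau\in(0,1/2)$. Let $A\ge1$ be an integer, $S$ a list of $s$ points of $[-A,A]^d$, and $G$ a set of $L$ integers in $[-A,A]$, with $L$ odd. Let $k\in\{0,\dots,s-1\}$. For every*

$$n\ge\frac{2d(s+L)}{\min(\tau,1-2\tau)},$$

*there is a sample $\mathcal Z$ of size $n$ that satisfies Assumption (B) and has the following properties for all $z\in[-A,A]^d$.*

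*(a) If $\operatorname{dep}(z,S)>k$, then $\operatorname{dep}(z,\mathcal Z)>n\tau$, so that $z\in R^{(n)}(\tau)$.*

*(b) If, for some $\gamma\in\{1\}\times G^{d-1}$, at most $k$ points $x$ of $S$ satisfy $\gamma'x<\gamma'z+1$, then there is a direction $u$ such that $z$ belongs to no projection $(\tau u)$-quantile halfspace. In particular, $z\notin R^{(n)}(\tau)$.*

*If $S$ has integer coordinates and $\tau$ is a fixed rational number, then $\mathcal Z$ has integer coordinates and can be computed in time polynomial in $n$ and $\log A$.*

## 5. Computational aspects.

### 5.1. Fixed dimension.

Because quantiles may cross, PŠ11 introduced the nested regions and the point regression depth

$$R^\cap(\tau):=\bigcap_{0<t\le\tau}R(t),\qquad RD^\cap(z):=\sup\{\tau\in(0,1):z\in R^\cap(\tau)\},$$

with $\sup\emptyset:=0$. Both reduce to finite computations.

For $H\in\mathcal H$, let $J(H)$ be the set of $t\in(0,1)$ for which some $\xi\in[0,1]^n$ satisfies

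$$\xi_i=1\ \text{ if }Z_i\notin H,\qquad \xi_i=0\ \text{ if }Z_i\in\operatorname{int}H,\qquad \sum_i\omega_i(\xi_i-t)X_i=0.\tag{5.1}$$

These constraints are linear in $(\xi,t)$. Hence $J(H)$ is a possibly empty interval, which two linear programs determine.

**Proposition 5.1.** *Let $\mathrm P$ have finite support and satisfy Assumption (B). With $H$ ranging over $\mathcal H$, we have, for all $\tau\in(0,1)$ and $z\in\mathbb R^d$,*

$$R(\tau)=\bigcap_{H:\ \tau\in J(H)}H,\qquad R^\cap(\tau)=\bigcap_{H:\ J(H)\cap(0,\tau]\ne\emptyset}H,\qquad RD^\cap(z)=\inf\bigcup_{H\not\ni z}J(H),$$

*where $\inf\emptyset:=1$. For fixed $d$ and rational data and weights, all the intervals $J(H)$ can be computed in polynomial time.*

### 5.2. Many regressors.

For $m=1$, membership of $z$ in $R^{(n)}(\tau)$ can be decided in polynomial time even if $p$ is large. For each of $u=\pm1$, one solves the quantile regression linear program, then minimizes $r_\theta(z)$ over its solution set. A second response changes the situation.

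**Theorem 5.1.** *Fix $m\ge2$ and a rational $\tau\in(0,1/2)$. Given $p\ge2$ and a sample in $\mathbb Z^{m+p-1}$, with ties allowed, that satisfies Assumption (B), it is coNP-complete to decide whether $0\in R^{(n)}(\tau)$.*

Unless P = NP, the restriction to fixed dimension in Proposition 5.1 therefore cannot be lifted for membership queries, even with two responses.

## A. Appendix.

**Proof of Theorem 3.1.** Let $F(u)$ be the set of minimizers of $h$ over $C_u$. It is non-empty, compact and convex. The $\mathcal C$-type $(\tau u)$-quantiles are exactly the optimal $\theta$ with $b(\theta)\in F(u)$. By (2.2), this gives $\mathcal Q_{\mathcal C}(\tau)\subset\mathcal Q_{\rm proj}(\tau)$. For the converse, it is enough to show that every $b_0\ne0$ is a positive multiple of an element of some $F(u)$.

We first check that the graph of $F$ is compact. It is bounded because $\kappa\|b\|\le h(b)\le\kappa'\operatorname{dist}(0,C_u)$ for $b\in F(u)$, and the right-hand side is continuous on the sphere. Now let $u_j\to u$ and $b_j\to b$ with $b_j\in F(u_j)$. Then $\operatorname{dist}(b,C_u)=\lim_j\operatorname{dist}(b,C_{u_j})=0$, so $b\in C_u$. Every $\tilde b\in C_u$ is a limit of points $\tilde b_j\in C_{u_j}$, and $h(b_j)\le h(\tilde b_j)$ gives $h(b)\le h(\tilde b)$. Thus $b\in F(u)$, and the graph is closed.

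It follows that $\kappa_0:=\min\{b'u:u\in\mathcal S^{m-1},\ b\in F(u)\}$ is positive. Extend $F$ to $\mathbb R^m$ by $F(0):=\{0\}$ and $F(x):=\|x\|F(x/\|x\|)$. The extension has convex values and a closed graph, is bounded on bounded sets, and satisfies $f'x\ge\kappa_0\|x\|^2$ for $f\in F(x)$.

Let $D$ be the closed ball with center $0$ and radius $\varrho>\|b_0\|/\kappa_0$. Let $\Pi$ be the metric projection onto $D$, and $D^*$ a closed ball containing $F(D)$. Consider the correspondence

$$(x,f)\mapsto\{\Pi(x+b_0-f)\}\times F(x).$$

It maps the compact convex set $D\times D^*$ into itself, and has non-empty convex values and a closed graph. By Kakutani's theorem [8], it has a fixed point $(x,f)$.

At this point $f\in F(x)$ and $b_0-f=\lambda x$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|x\|=\varrho$. If $\|x\|=\varrho$, then $\|b_0\|\varrho\ge b_0'x\ge f'x\ge\kappa_0\varrho^2$, contrary to the choice of $\varrho$. Hence $b_0=f\in F(x)$. Since $b_0\ne0$, we have $x\ne0$ and $b_0/\|x\|\in F(x/\|x\|)$. □

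**Proof of Theorem 3.2.** Let $\theta$ be optimal and put $\sigma_i:=\operatorname{sign}r_\theta(Z_i)$. Consider the polyhedral cone

$$\Gamma:=\{\eta\in\mathbb R^{d+1}:\ r_\eta(Z_i)=0\text{ if }\sigma_i=0,\ \text{ and }\ \sigma_ir_\eta(Z_i)\ge0\text{ otherwise}\}.$$

It contains $\theta$, and $\Psi_\tau$ is linear on it. By Assumption (B), the linear forms $\eta\mapsto r_\eta(Z_i)$ have no common zero other than $0$, so $\Gamma$ is pointed.

A pointed polyhedral cone in $\mathbb R^{d+1}$ is generated by its extreme rays, and $d$ linearly independent constraints are active on each such ray [17, Chapter 8]. Hence $\theta=\sum_j\theta_j$, where each $\theta_j\in\Gamma$ is non-zero and $r_{\theta_j}$ vanishes at $d$ affinely independent points $Z_i$. In particular, $H_{\theta_j}\in\mathcal H$.

Linearity of $\Psi_\tau$ on $\Gamma$ and subadditivity of $h$ give

$$h(b(\theta))=\Psi_\tau(\theta)=\sum_j\Psi_\tau(\theta_j)\ge\sum_jh(b(\theta_j))\ge h(b(\theta)).$$

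Equality therefore holds throughout. As $\Psi_\tau(\theta_j)\ge h(b(\theta_j))$ for each $j$, every $\theta_j$ is optimal. Finally, $r_\theta=\sum_jr_{\theta_j}$ implies $\bigcap_jH_{\theta_j}\subset H_\theta$, which proves (3.1). □

**Proof of Proposition 4.1.** Write $G=\{g_1<\dots<g_L\}$, and set

$$K:=8dA(A+1),\qquad B:=3dA^2,\qquad T:=128dA^2n^{d^2},\qquad N:=\lfloor n\tau\rfloor-2dk-d.$$

The assumption on $n$ gives $dL\le N<n\tau$ and $2N+2ds\le n$.

*Step 1: a least absolute deviation problem.* For $m<j\le d$ and $1\le i\le L$, let

$$v_{j,i}:=e_j-(-1)^iK(e_{j-1}-g_ie_1),$$

and define

$$\Phi(c):=\sum_{j=m+1}^d2(2LK)^{d-j}\sum_{i=1}^L|c'v_{j,i}|.$$

We claim that, for every $\gamma\in\{1\}\times G^{d-1}$, there is a vector $c^*$ with $c^*_1=1$ and $\|c^*-\gamma\|_1\le1/(8A)$ such that

$$\Phi(c)-\Phi(c^*)\ge\|c-c^*\|_1\quad\text{whenever }c_j=c_j^*\text{ for all }j\le m.\tag{A.1}$$

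Since $m\ge2$, for each $j>m$ there is an index $i_j$ with $g_{i_j}=\gamma_{j-1}$. Put $c_j^*:=\gamma_j$ for $j<m$ and for $j=d$, and define recursively

$$c^*_{j-1}:=\gamma_{j-1}+(-1)^{i_j}c_j^*/K,\qquad j=d,d-1,\dots,m+1.$$

By induction, $|c_j^*|\le A+1$ and $|c_j^*-\gamma_j|\le(A+1)/K=1/(8dA)$ for all $j$. This gives the bound on $\|c^*-\gamma\|_1$.

Fix $j>m$. By construction, $c^{*\prime}v_{j,i_j}=0$. For $i\ne i_j$, we have

$$K|c^*_{j-1}-g_i|\ge K-(A+1)>|c_j^*|.$$

The sign $\sigma_i$ of $c^{*\prime}v_{j,i}$ is thus $(-1)^{i+1}$ for $i<i_j$ and $(-1)^i$ for $i>i_j$. These $L-1$ signs alternate and $L$ is odd, so their sum is zero.

Let $\Delta:=c-c^*$. As $\Delta_1=0$, we have $\Delta'v_{j,i}=\Delta_j-(-1)^iK\Delta_{j-1}$. Therefore

$$|c'v_{j,i}|-|c^{*\prime}v_{j,i}|\ge\begin{cases}\sigma_i\Delta_j-K|\Delta_{j-1}|&\text{if }i\ne i_j,\\ |\Delta_j|-K|\Delta_{j-1}|&\text{if }i=i_j.\end{cases}$$

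Summing over $i$ gives the lower bound $|\Delta_j|-LK|\Delta_{j-1}|$. Multiply it by $2(2LK)^{d-j}$ and sum over $j$. Since $\Delta_m=0$, only $|\Delta_{m+1}|,\dots,|\Delta_d|$ remain, each with a coefficient of at least $(2LK)^{d-j}\ge1$. This proves (A.1).

*Step 2: the sample.* List the $(p-1)L\le N$ vectors $2(2LK)^{d-j}v_{j,i}$, followed by zero vectors, as $\bar v_1,\dots,\bar v_N$. Then $\Phi(c)=\sum_l|c'\bar v_l|$. Let $\mu_l:=(1,l,\dots,l^{d-1})'$.

The determinant of any $d$ of the integer vectors $T\bar v_l+\mu_l$ is congruent modulo $T$ to a Vandermonde determinant, whose modulus lies in $[1,n^{d^2}]$. Since $n^{d^2}<T$, it is a non-zero integer. Let $\beta$ be the largest modulus of a coordinate of these vectors, and put

$$M:=1+B\,d\,d!\,\beta^{d-1},\qquad V_l:=M(T\bar v_l+\mu_l).$$

If $\mathbb V$ is a matrix whose rows are $d$ of the vectors $T\bar v_l+\mu_l$, Cramer's rule gives $\|c\|_1\le d\,d!\,\beta^{d-1}\|\mathbb Vc\|_\infty$. Hence

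$$\#\{l:|c'V_l|\le B\|c\|_1\}\le d-1\qquad\text{for every }c\ne0.\tag{A.2}$$

The sample $\mathcal Z$ consists of

- the $N$ pairs $\pm V_l$;
- $2d$ copies of $S$;
- $n-2N-2ds$ copies of $Be_1$.

The points of the last two kinds lie in $[-B,B]^d$. The pairs span $\mathbb R^d$ affinely, so Assumption (B) holds. All the integers introduced have a bit length polynomial in $n$ and $\log A$, which proves the last assertion of the proposition.

For $z\in[-A,A]^d$ and $c\ne0$, we have $|c'z|\le B\|c\|_1$. By (A.2), all but at most $d-1$ of the pairs have exactly one member in $\{x:c'x\le c'z\}$. Thus

$$N-d+1\le\#\{x\in\{\pm V_1,\dots,\pm V_N\}:c'x\le c'z\}\le N+d-1.\tag{A.3}$$

*Step 3: proof of (a).* If $\operatorname{dep}(z,S)>k$, then (A.3) gives

$$\operatorname{dep}(z,\mathcal Z)\ge N-d+1+2d(k+1)=\lfloor n\tau\rfloor+1.$$

Now apply (2.4).

*Step 4: proof of (b).* Take $c^*$ from Step 1, and note that $\|c^*\|_1\le2dA$. Let $u$ be the unit vector proportional to $(c_1^*,\dots,c_m^*)'$. After positive rescaling, any projection $(\tau u)$-quantile is an optimal pair $(c,\alpha)$ with $c_j=c_j^*$ for $j\le m$. Put $\Delta:=c-c^*$.

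First, $|\alpha|\le B\|c\|_1$. If $\alpha<-B\|c\|_1$, at most $N<n\tau$ observations satisfy $c'x\le\alpha$. If $\alpha>B\|c\|_1$, at least $n-N>n\tau$ observations satisfy $c'x<\alpha$. Both cases contradict (2.3).

The function $\rho_\tau$ is non-negative and 1-Lipschitz, and $\rho_\tau(t)+\rho_\tau(-t)=|t|$. Therefore

$$\sum_l|c'V_l|-nB\|c\|_1\le n\Psi_\tau(c,\alpha)\le n\Psi_\tau(c^*,0)\le\sum_l|c^{*\prime}V_l|+nB\|c^*\|_1.$$

For any vector $v$, the sum $\sum_l|v'V_l|$ differs from $MT\Phi(v)$ by at most $Mn^d\|v\|_1$. Using (A.1) and $M\ge B$, we obtain

$$MT\|\Delta\|_1\le(Mn^d+nB)(\|c\|_1+\|c^*\|_1)\le2Mn^d(4dA+\|\Delta\|_1).$$

Since $2n^d/T\le1/(64dA^2)$, it follows that $\|\Delta\|_1\le1/(8A)$. Hence $\|c-\gamma\|_1\le1/(4A)$.

We now count the observations with $c'x\le c'z$. If $x\in S$ and $\gamma'(x-z)\ge1$, then $c'(x-z)\ge1-2A/(4A)>0$. So the copies of $S$ contribute at most $2dk$. The copies of $Be_1$ contribute nothing, because $c'z\le A\|c\|_1\le2dA^2<B=c'(Be_1)$. By (A.3), the total is at most

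$$2dk+N+d-1=\lfloor n\tau\rfloor-1<n\tau.$$

The second inequality in (2.3) then forces $\alpha>c'z$, that is, $z\notin H_{(c,\alpha)}$. □

**Proof of Theorem 4.1.** (i) By (3.1), every facet-defining halfspace of the full-dimensional polyhedron $R(\tau)$ belongs to $\mathcal H$. None of these halfspaces contains the intersection of the others. The boundary of each contains at least $d$ affinely independent $(d-1)$-subsets of the support.

Fix such a subset, a point $z_0$ in it, and an interior point $z_1$ of $R(\tau)$. The facet-defining halfspaces whose boundary contains the subset have the form $\{z:c'(z-z_0)\ge0\}$, where $c$ lies in a fixed two-dimensional space and $c'(z_1-z_0)>0$. Among any three vectors in an open half-plane, one is a non-negative combination of the other two, which would make its halfspace redundant. Each subset thus serves at most two facets. Double counting gives the bound.

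(ii) We construct $q^{d-1}$ points outside the region whose pairwise midpoints lie inside it. Put $k:=(d-1)q$ and $\delta:=1/(8dq)$. For $\nu=(\nu_2,\dots,\nu_d)$, write $|\nu|:=\sum_j\nu_j$. Let $S$ consist of

- the points $le_1$, for $l=0,\dots,k$;
- the points $x_{j,i}:=ke_1+(k/\delta)(e_j-i^2e_1)$, for $2\le j\le d$ and $1\le i\le q$;
- $k+1$ copies of each of $ke_1,\dots,ke_d$.

Then $k<s\le d(d+2)q$. For $c_1=1$, we have

$$c'x_{j,i}=k+(k/\delta)(c_j-i^2).\tag{A.4}$$

*Step 1: the outer points.* For $\iota=(\iota_2,\dots,\iota_d)\in\{1,\dots,q\}^{d-1}$, set

$$\gamma^\iota:=(1,\iota_2^2,\dots,\iota_d^2)',\qquad z^\iota:=\Big(\frac{|\iota|}2-\frac1{8q},\ \frac1{2\iota_2},\dots,\frac1{2\iota_d}\Big)'.$$

Then $(\gamma^\iota)'z^\iota+1/(8q)=|\iota|\le k$. The inequality $(\gamma^\iota)'x<|\iota|$ holds for exactly $|\iota|$ of the points $le_1$, and for none of the points $ke_j$. By (A.4), it can hold for $x_{j,i}$ only if $i>\iota_j$, which leaves at most $k-|\iota|$ such points. Hence

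$$\#\{x\in S:(\gamma^\iota)'x<(\gamma^\iota)'z^\iota+1/(8q)\}\le k.\tag{A.5}$$

*Step 2: a deep set.* Let $U$ be the bounded open set of all $z\in(0,\infty)^d$ such that $\sum_jz_j<k$ and

$$f_\nu(z):=z_1+\sum_{j=2}^d(\nu_j^2-\delta)z_j-|\nu|>0\qquad\text{for all }\nu\in\{0,\dots,q\}^{d-1}.$$

We claim that $\operatorname{dep}(z,S)>k$ for $z\in U$. Fix $c\ne0$ and put $\sigma:=c'z$. If $kc_j\le\sigma$ for some $j$, the $k+1$ copies of $ke_j$ suffice.

Otherwise $\sigma=\sum_jz_jc_j>\sigma\sum_jz_j/k$. This forces $\sigma>0$, and then $c_j>0$ for all $j$. Rescale $c$ so that $c_1=1$, and let $\nu_j$ be the number of $i\in\{1,\dots,q\}$ with $i^2<c_j+\delta$.

By (A.4), the $k-|\nu|$ points $x_{j,i}$ with $i>\nu_j$ satisfy $c'x_{j,i}\le0<\sigma$. Moreover, $c_j>\nu_j^2-\delta$ for $j\ge2$, so $\sigma\ge f_\nu(z)+|\nu|>|\nu|$. The $|\nu|+1$ points $le_1$ with $l\le|\nu|$ therefore also satisfy $c'x\le\sigma$. This gives $k+1$ points in all, and proves the claim.

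*Step 3: the midpoints.* Each $z^\iota$ has positive coordinates whose sum is less than $k$, and

$$f_\nu(z^\iota)=\sum_{j=2}^d\frac{(\iota_j-\nu_j)^2}{2\iota_j}-\frac1{8q}-\delta\sum_{j=2}^d\frac1{2\iota_j}\ \ge\ \frac{\mathbb I_{[\iota\ne\nu]}}{2q}-\frac3{16q}.$$

If $\iota\ne\tilde\iota$, at least one of them differs from $\nu$. As $f_\nu$ is affine, its value at $(z^\iota+z^{\tilde\iota})/2$ is at least $1/(4q)-3/(16q)>0$. All these midpoints thus belong to $U$.

*Step 4: transfer.* Multiply $S$, $U$ and the points $z^\iota$ by $8q$, keeping their names. Then (A.5) becomes the hypothesis of Proposition 4.1(b). Apply that proposition with $G=\{1,4,\dots,q^2\}$ and with $A$ large enough for all these objects. Its condition on $n$ holds because $s+L\le(d+1)^2q$.

We obtain a sample with two properties. First, all points in a neighborhood of each midpoint have depth larger than $n\tau$. Second, for each $\iota$, there is a direction $u$ in which every projection quantile halfspace excludes $z^\iota$.

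Assumption (B) and both properties survive small perturbations of the sample. This is clear for Assumption (B). For the first property, suppose that it holds on balls of radius $2\varepsilon$, and move each observation by at most $\varepsilon$. For $z$ within $\varepsilon$ of a midpoint and a unit vector $c$, more than $n\tau$ original observations satisfy $c'x\le c'(z-\varepsilon c)$. Their perturbed versions satisfy $c'x\le c'z$.

For the second property, consider samples converging to the original one. Their objective functions converge uniformly on compact sets, so the lower bound in (2.1) eventually holds with $\kappa/2$. Their projection $(\tau u)$-quantiles are therefore bounded, and every limit point is a projection $(\tau u)$-quantile of the original sample. These quantiles must then eventually satisfy $r_\theta(z^\iota)<0$.

On an open set of samples, the polyhedron $R^{(n)}(\tau)$ thus contains a neighborhood of every midpoint, by (2.4), and contains no $z^\iota$. Each $z^\iota$ is excluded by some facet-defining halfspace. No such halfspace excludes two of them, since it would then exclude their midpoint. Hence there are at least $q^{d-1}$ facets. □

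**Proof of Proposition 5.1.** Let $H=H_\theta\in\mathcal H$. The subdifferential of $a\mapsto\sum_i\omega_i\rho_t(b'Y_i-a'X_i)$ at the coefficients of $\theta$ is the set of vectors $\sum_i\omega_i(\xi_i-t)X_i$, with $\xi\in[0,1]^n$ subject to the first two conditions in (5.1). Hence $\theta$ is optimal at order $t$ if and only if $t\in J(H)$.

The first formula now follows from (3.1), and the second by intersecting over $t\le\tau$. The second formula shows that $z\in R^\cap(\tau)$ if and only if $\bigcup_{H\not\ni z}J(H)$ does not meet $(0,\tau]$, which gives the third. Finally, at most $4\binom nd$ linear programs of polynomial size have to be solved, and linear programming is solvable in polynomial time [17]. □

**Proof of Theorem 5.1.** By Proposition 5.1, non-membership has a certificate of polynomial size. It consists of $d$ observations and an orientation that define a halfspace $H\in\mathcal H$ with $0\notin H$ and $\tau\in J(H)$. The last condition is checked by linear programming. The problem is thus in coNP.

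For hardness, we reduce from 3-SAT. Consider a formula in $k\ge m$ variables with three literals per clause. Put $d:=k+1$ and $p:=d-m+1\ge2$. Represent the $j$th variable by $e_{j+1}$ and its negation by $-e_{j+1}$. Let $S$ consist of

- the $2k$ points $\pm4e_{j+1}-3e_1$, for $j=1,\dots,k$;
- for each clause, the sum of $2e_1$ and the vectors of its three literals;
- $k+1$ copies of $e_1$.

Apply Proposition 4.1 with $A=4$, $G=\{-1,0,1\}$, $z=0$, this value of $k$, and the smallest permitted $n$. The resulting sample is computed in polynomial time.

Suppose that the formula is satisfiable. Encode a satisfying assignment as $\gamma\in\{1\}\times\{-1,1\}^k$. Exactly one point of each pair $\pm4e_{j+1}-3e_1$ has $\gamma'x<1$, and all other points of $S$ have $\gamma'x\ge1$. By Proposition 4.1(b), $0\notin R^{(n)}(\tau)$.

Conversely, suppose that $0\notin R^{(n)}(\tau)$. By Proposition 4.1(a), there is a vector $c\ne0$ such that at most $k$ points of $S$ satisfy $c'x\le0$. The copies of $e_1$ force $c_1>0$, so we may take $c_1=1$.

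Each pair $\pm4e_{j+1}-3e_1$ contains at least one point with $c'x\le0$. Hence each contains exactly one, which gives $|c_{j+1}|>3/4$, and all clause points have $c'x>0$. Declare the $j$th variable true if and only if $c_{j+1}>0$. A clause with three false literals would have $c'x<2-9/4<0$. The assignment therefore satisfies the formula.

Thus $0\in R^{(n)}(\tau)$ if and only if the formula is unsatisfiable. □
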